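# Agnostic Learning of Polynomial Threshold Functions via Iterated Skeleton Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic learning of degree-$d$ polynomial threshold functions (PTFs) in $n$ variables with membership queries. We present MaC (Mix and Compress), an algorithm that reaches error $\mathrm{OPT}+\varepsilon$ under any unknown product distribution on $\mathbb R^n$. For every fixed $d$ it runs in time $n^{O(\log(1/\varepsilon))}$, and in polynomial time when $\varepsilon\ge 1/\mathrm{polylog}(n)$. To our knowledge, no quasi-polynomial algorithm was known even for quadratic thresholds under the Gaussian distribution, where polynomial regression takes time $n^{\widetilde O(1/\varepsilon^2)}$. The main subroutine rebuilds an arbitrary bounded function from its values at points where a block of variables is overwritten by a random anchor. After logarithmically many such steps, every remaining query involves only a few input variables and can be stored in a table. The same method learns arbitrary functions of polylogarithmically many PTFs, and constant-degree polynomials over $\mathbb F_2$, in quasi-polynomial time.

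## 1 Introduction

An agnostic learner must predict almost as well as the best concept in a class, with no assumption on the labels. For geometric concepts, the cost of this guarantee grows very quickly with the accuracy. For example, learning degree-$d$ PTFs to excess error $\varepsilon$ under the Gaussian distribution takes time $n^{\widetilde O(d^2/\varepsilon^2)}$ by polynomial regression [19, 20, 23, 27]. This is nearly optimal among statistical query algorithms [9], and there are cryptographic lower bounds for learning from random examples even when $d=1$ [10].

These lower bounds do not apply to a learner that chooses the points to be labeled. Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [8] showed that such membership queries help under the Gaussian distribution: halfspaces, and other concepts with few relevant directions, can be learned in time $\mathrm{poly}(n)2^{\mathrm{poly}(1/\varepsilon)}$. They gave evidence that proper learners need the exponential dependence on $1/\varepsilon$, and left the improper case open. PTFs of degree two and higher pose a further difficulty, since they may depend on all $n$ directions.

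We show that queries remove the exponential dependence on $1/\varepsilon$, for every fixed degree and every product distribution.

**Contributions.** Our algorithm MaC alternates between mixing the labels into a current hypothesis and compressing the mixture.

*1. Compression of arbitrary functions.* We introduce ISC (Iterated Skeleton Compression). Given queries to any bounded function $F$, it returns a program of quasi-polynomial size that makes no queries. In expectation, this program has nearly the same correlation as $F$ with each PTF, and its smoothed $L_1$ norm is at most slightly larger. The errors of successive compression steps add up, so logarithmically many steps are affordable.

*2. Design and running time of MaC.* We turn these two guarantees into error $\mathrm{OPT}+\varepsilon$, with the running times in Table 1 (Theorem 3). For arbitrary Boolean functions of $k$ PTFs the time is $n^{2^{O(d)}(k+\log(\log n/\varepsilon))}$. The queries are non-adaptive, and no bound on coefficients or moments is required.

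| Method | Class | Marginal | Access | Time for fixed $d$ |
|---|---|---|---|---|
| MaC | degree-$d$ PTFs | any product | queries | $n^{O(\log(1/\varepsilon))}$ |
| MaC, $\varepsilon\ge(\log n)^{-a}$, $a$ fixed | degree-$d$ PTFs | any product | queries | $n^{O(da)}$ |
| Regression [19, 20, 27] | degree-$d$ PTFs | Gaussian | samples | $n^{\widetilde O(1/\varepsilon^2)}$ |
| Regression [7, 19] | degree-$d$ PTFs | uniform cube | samples | $n^{\mathrm{poly}(1/\varepsilon)}$ |
| Influence PCA [8] | halfspaces | Gaussian | queries | $\mathrm{poly}(n)2^{\mathrm{poly}(1/\varepsilon)}$ |

*Table 1: Algorithms with error $\mathrm{OPT}+\varepsilon$.*

**Notation.** A function is *bounded* if it takes values in $[-1,1]$. The map $\mathrm{clip}$ is the projection onto $[-1,1]$, and $\mathrm{sign}(0)=1$. On a probability space, $\langle F,G\rangle=\mathbb E[FG]$, and $\|\cdot\|_1,\|\cdot\|_2$ are the corresponding norms. The logarithm $\log$ is in base two, and $\log n/\varepsilon$ means $(\log n)/\varepsilon$. Throughout, $n\ge4$, $d\ge1$ and $\varepsilon\le1/2$.

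## 2 Related Work

**Agnostic learning with queries.** Queries do not help distribution-free agnostic learning [12]. Under the uniform distribution, they give polynomial-time algorithms for parities [14] and decision trees [15], and recently for DNFs at inverse-polylogarithmic excess error [11]. Without label noise, functions of $k$ halfspaces can be learned in time $(n/\varepsilon)^{O(k)}$ [16]. Goldreich–Levin algorithms exist for quadratic [4, 30] and cubic [22] polynomials over finite fields. They exploit additive structure and, unlike ours, output polynomials.

The closest work is by Karchmer [21], who uses multiparty communication norms to agnostically learn circuits with few PTF gates in time about $2^{n-n/(d+1)}$. This saving corresponds to removing one of $d+1$ blocks of variables from a lookup table. Our contribution is a form of this step that can be iterated. Predictors built from tables on small overlapping sets of variables go back to Nisan and Wigderson [26]. They are used in [5] to learn $\mathrm{AC}^0[\oplus]$ to error $\mathrm{polylog}(n)\cdot\mathrm{OPT}$.

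**Skeleton approximation and regularity.** Rebuilding a matrix from a few anchor rows and columns is known as skeleton or CUR approximation [17]. Our one-step construction is a weak regularity decomposition in the tradition of [13, 29], analyzed by the online gradient descent inequality [31]. Iterated matrix truncations give an improper agnostic learner for matrix product states [3]. Degree $d$ calls for tensors with $d+1$ modes, where we have no singular value decomposition. We use box norms instead [2, 18], whose relevance to PTFs was observed by Nisan [25].

## 3 Preliminaries

### 3.1 Agnostic learning with membership queries

A pair $(x,y)\in\mathbb R^n\times\{\pm1\}$ has an unknown law whose $x$-marginal $\mu$ is a product distribution. The learner can sample from $\mu$. It can also query any $x$ and receive an independent label from the conditional law of $y$ given $x$. This includes labels fixed by an adversary. For a class $\mathcal C$, let $\mathrm{OPT}=\inf_{g\in\mathcal C}\mathbb P(g(x)\ne y)$. The goal is a classifier $c$ with $\mathbb P(c(x)\neq y)\le\mathrm{OPT}+\varepsilon$.

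The classifier may not make queries, and our time bounds also cover its evaluation. Reading, copying or comparing real coordinates costs one step. All other computations use rationals whose length is polylogarithmic in the running time.

Most of the paper concerns a *finite setting*, to which Appendix D reduces the general one. There $\mathcal X=\prod_{i=1}^n\mathcal X_i$ with $|\mathcal X_i|\le q$, and we can sample a product distribution $\mu$ on $\mathcal X$. We query a bounded function $f$ with $O(\log(1/\varepsilon))$-bit values, and seek a classifier $c$ with large $\langle f,c\rangle$.

**Definition 1 (Order).** A function $P:\mathcal X\to\mathbb R$ has *order $d$* if it is a sum of functions that each depend on at most $d$ coordinates. We write $\mathcal T_d$ for the class of functions $\mathrm{sign}(P)$ with $P$ of order $d$.

Polynomials of degree $d$ have order $d$. Since $\mathcal X$ is finite, $\mathcal T_d$ is closed under negation.

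### 3.2 Box norms and thresholds

A map $\pi:[n]\to[p]$ splits the coordinates into $p\ge2$ possibly empty *blocks*. For $x,z\in\mathcal X$ and $u\in\{0,1\}^p$, let $x[u,z]$ be obtained from $x$ by copying from $z$ each block $b$ with $u_b=1$. With $N=2^p$ and independent $x,z\sim\mu$, the box norm is given by
$$\|F\|_\pi^N=\mathbb E\prod_{u\in\{0,1\}^p}F(x[u,z]).$$
The right side is nonnegative, $\|\cdot\|_\pi$ is a seminorm, and the Gowers–Cauchy–Schwarz inequality holds:
$$\Big|\mathbb E\prod_uF_u(x[u,z])\Big|\le\prod_u\|F_u\|_\pi.\tag{1}$$
See [18, Appendix B] for uniform measures. The general case follows by duplicating points and by continuity. In particular, $|\mathbb EF|\le\|F\|_\pi$.

**Definition 2.** For $B\ge1$, the class $\mathcal G_p(B)$ consists of the bounded $g$ such that $|\langle F,g\rangle|\le B\|F\|_\pi$ for all $F$ and all $\pi:[n]\to[p]$.

**Lemma 1.** *Let $p=d+1$.*

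1. *If $g\in\mathcal T_d$, then $\|Fg\|_\pi\le2^{p+1}\|F\|_\pi$ for all $F$ and $\pi$.*
2. *A decision tree of depth $k$, with tests in $\mathcal T_d$ and leaves in $\{\pm1\}$, belongs to $\mathcal G_p(2^{(d+3)k})$.*
3. *If $P$ is integer-valued and has order $d$, then $(-1)^P\in\mathcal G_p(1)$.*

The constants do not depend on $n$, $\mu$ or the coefficients. The proof, in Appendix A, adapts M. Riesz's argument for the conjugate function at even exponents [28].

### 3.3 Preserving correlations vs. predicting labels

A function $h$ that has the same correlations as $f$ with a class need not predict $f$, as shown in [6]. For independent uniform signs, the majorities of $(x_1,x_2,x_3)$ and $(x_1,-x_2,-x_3)$ both have correlation $1/2$ with $x_1$, yet they are uncorrelated. The missing property is a form of calibration [6]: we want $\langle f,\mathrm{sign}(h)\rangle$ to be at least about $\|h\|_1$.

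We will obtain it by controlling a smoothed $L_1$ norm. For $\sigma>0$, define
$$\phi(t)=\mathrm{clip}(t/\sigma),\qquad\psi(t)=\int_0^t\phi,\qquad\Psi(F)=\mathbb E\,\psi(F).$$
The function $\psi$ is convex with $1/\sigma$-Lipschitz derivative. On $[-1,1]$ we have $0\le\psi\le1$ and $t\phi(t)\ge|t|-\sigma$.

## 4 Iterated Skeleton Compression

ISC has two phases. It first draws a sequence of local reconstruction maps, one for each of several partitions of the coordinates. It then composes them and tabulates the resulting queries. The proofs are in Appendix B.

### 4.1 Preliminaries

A *probe* is a map $\tau:\mathcal X\to\mathcal X$ that keeps the coordinates in some *free set* and overwrites the others by constants.

**Definition 3 (Local and faithful maps).** A *local map* for a partition $\pi$ has the form
$$\Phi F(x)=\Gamma\big(F(\tau_1x),\dots,F(\tau_sx)\big),$$
where $\Gamma$ is bounded and the $\tau_i$ are probes, all chosen independently of $F$. Its *fan-out* is $s$, and its *time* is that of computing $\Gamma$. It has *width* $w$ if every free set is a union of fewer than $w$ blocks of $\pi$.

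A random map $\Phi$ on bounded functions is *$\xi$-faithful* for a class $\mathcal G$ if, for every bounded $F$ and every $g\in\mathcal G$,
$$|\mathbb E\langle\Phi F-F,g\rangle|\le\xi,\qquad\mathbb E\,\Psi(\Phi F)\le\Psi(F)+\xi.\tag{2}$$

Both of our local maps use the following recursion. Let $1/\eta\ge2$ be an integer and $T=\eta^{-4}$. Given bounded functions $D_t$ on a finite probability space, set
$$H_1=0,\qquad H_{t+1}=\big[\!\big[H_t+\eta^2(D_t-\eta\,\phi(H_t))\big]\!\big],\qquad\bar H=\frac1T\sum_{t=1}^TH_t.\tag{3}$$
Here $[\![\cdot]\!]$ clips and then rounds to the nearest multiple of $\eta^4$.

**Lemma 2.** *For every bounded $F$, the quantity $A=\frac1T\sum_t\langle F-H_t,D_t\rangle$ satisfies*
$$A+\eta\big(\Psi(\bar H)-\Psi(F)\big)\le4\eta^2.\tag{4}$$
*In particular, $A\le3\eta$.*

### 4.2 Phase 1: Local reconstruction from anchors

*The skeleton map.* Given $\pi:[n]\to[p]$, draw independent anchors $z_1,\dots,z_T\sim\mu$. Run (3) on $(\mathcal X,\mu)$ with
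$$R_t=\frac{F-H_t}2,\qquad D_t(x)=\prod_{u\ne0}R_t(x[u,z_t]),\tag{5}$$
and set $\Phi F=\bar H$. This is stochastic gradient descent on the box norm of $F-H$, with penalty $\Psi(H)$. The product omits $u=0$, so the update at $x$ only reads $F$ at points where a block has been overwritten.

**Proposition 1.** *Let $\xi\le1/2$. For a suitable $\eta$, the skeleton map is local with width $p$, and its fan-out and time are $(1/\xi)^{2^{O(p)}}$. For every bounded $F$,*
$$\mathbb E\|F-\Phi F\|_\pi\le\xi,\qquad\mathbb E\,\Psi(\Phi F)\le\Psi(F)+\xi.$$
*Hence it is $B\xi$-faithful for $\mathcal G_p(B)$.*

*The grid map.* The skeleton map suffices for a quasi-polynomial algorithm. To reach polynomial time at moderate accuracy, we use $m$ blocks and discard most of them at once.

Given $\pi:[n]\to[m]$, draw $z_1,\dots,z_{m^2}\sim\mu$ and uniform indices $v_0,\dots,v_s\in V=[m^2]^m$, all independently. On input $x$, replace block $b$ of $z_{v_0(b)}$ by block $b$ of $x$, for every $b$. For $v\in V$, let $z^v$ take block $b$ from the modified $z_{v(b)}$. Thus $z^{v_0}=x$. Let $\mathcal K$ be the class of order-$d$ thresholds on $V$. Run (3) on the uniform space $V$, with
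$$D_t\in\arg\max_{K\in\mathcal K}\Big\{\frac1s\sum_{i=1}^sF(z^{v_i})K(v_i)-\langle H_t,K\rangle\Big\}\tag{6}$$
and ties broken in a fixed order. Set $\Phi F(x)=\bar H(v_0)$. If some $v_i$ with $i\ge1$ agrees with $v_0$ in at least $w$ positions, use the zero map instead.

**Proposition 2.** *Let $m\ge2$, $\xi\le1/2$ and $M=(m^3+1)^d$. For suitable $\eta,s,w$, the grid map is local and $\xi$-faithful for $\mathcal T_d$. It has width $w=O(d+\log_m(1/\xi))$, fan-out at most $m^w$, and time $2^{O(M^3)}\mathrm{poly}(1/\xi)$.*

### 4.3 Phase 2: Composition and tabulation

Call partitions $\pi_1,\dots,\pi_L$ *$(\ell,w)$-splitting* if every set of $\ell$ coordinates meets at least $w$ blocks of some $\pi_t$. For $\ell=w$, these are the perfect hash families used in color-coding [1].

ISC takes such a family, draws independent local maps $\Phi_t$ of width $w$ for the partitions $\pi_t$, and returns
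$$\widehat F=\Phi_L\cdots\Phi_1F.$$
When this composition is unrolled, every query to $F$ depends on fewer than $\ell$ coordinates of the input. ISC stores the answers for all values of these coordinates. The *cost* of ISC is the largest of its number of queries, its running time, and the time to evaluate $\widehat F$.

**Theorem 1.** *Let $\zeta\le\min(\sigma,1/2)$. ISC makes non-adaptive queries to a bounded $F$ and returns a query-free program for a bounded $\widehat F$. The map $F\mapsto\widehat F$ can be made $\zeta$-faithful:*

*(a) for $\mathcal G_p(B)$, at cost $q^{O(p)}n^{2^{O(p)}\log(B\log n/\zeta)}$;*

*(b) for $\mathcal T_d$, at cost $(nq)^{O(da)}$, provided $a\ge1$, $\zeta\ge(\log n)^{-a}$ and $n\ge n_0(d,a)$.*

The time to evaluate $\widehat F$ does not depend on how hard $F$ is to evaluate. So ISC can be applied repeatedly to its own output without any growth in size.

## 5 Mix and Compress

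Suppose $h$ has the right correlations with the class but predicts $f$ poorly. Then moving $h$ slightly toward $f$ keeps the correlations right and lowers $\Psi$. Compression turns the mixture back into a program while almost preserving both gains. Since $\Psi\ge0$, this cannot continue for long.

**Algorithm 1: Mix and Compress (MaC).**

**Input:** an oracle for $f$, samples from $\mu$, and an accuracy $\varepsilon$.

1. Set $\sigma=1/\lceil10/\varepsilon\rceil$, $\lambda=\sigma^2$, $\zeta=\sigma^3$ and $J=\sigma^{-3}$.
2. Repeat independently $9/\sigma$ times:
   - Set $h_0=0$. For $j=0,\dots,J-1$, set $h_{j+1}=\mathrm{ISC}\big((1-\lambda)h_j+\lambda f\big)$, with accuracy $\zeta$ and fresh randomness.
   - Draw $j\in\{0,\dots,J-1\}$ and $\theta\in\{-1+\sigma,-1+2\sigma,\dots,1\}$ uniformly. Record the candidate $\mathrm{sign}(\phi(h_j)-\theta)$.
3. Query $f$ at $O(\sigma^{-2}\log(1/\sigma))$ fresh samples.

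**Output:** the candidate with the largest empirical correlation with $f$.

**Theorem 2.** *In the finite setting, with probability at least $0.9$, MaC returns $c:\mathcal X\to\{\pm1\}$ with $\langle f,c\rangle\ge\max_{g\in\mathcal G}\langle f,g\rangle-\varepsilon$. Its running time is:*

*(a) $q^{O(p)}n^{2^{O(p)}\log(B\log n/\varepsilon)}$ for $\mathcal G=\mathcal G_p(B)$;*

*(b) $(nq)^{O(da)}$ for $\mathcal G=\mathcal T_d$, provided $a\ge1$, $\varepsilon\ge(\log n)^{-a}$ and $n\ge n_0(d,a)$.*

The proof is in Appendix C. Discretizing each coordinate at empirical quantiles gives our main result, proved in Appendix D.

**Theorem 3.** *Under any unknown product distribution on $\mathbb R^n$, non-adaptive membership queries suffice to reach error $\mathrm{OPT}+\varepsilon$ with probability at least $2/3$:*

*(a) for degree-$d$ PTFs, in time $n^{C_d\log(1/\varepsilon)}$, where $C_d$ depends only on $d$;*

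*(b) for degree-$d$ PTFs with $\varepsilon\ge(\log n)^{-a}$ and $a\ge1$, in time $C_{d,a}\,n^{O(da)}$;*

*(c) for decision trees of depth $k$ whose tests are degree-$d$ PTFs, in time $n^{2^{O(d)}(k+\log(\log n/\varepsilon))}$.*

Part (c) covers every Boolean function of $k$ PTFs. It also covers every circuit with $k$ PTF gates, by evaluating the gates in topological order. For $\varepsilon=1/\mathrm{poly}(n)$, it remains quasi-polynomial when $k=\mathrm{polylog}(n)$ and $d=O(\log\log n)$. Repetition and validation raise the success probability in the usual way.

The method also applies to polynomials over $\mathbb F_2$, without any inverse theorem.

**Corollary 1.** *Given queries to $f:\mathbb F_2^n\to\{\pm1\}$, each of the following takes time $n^{2^{O(d)}\log(\log n/\varepsilon)}$:*

1. *agnostically learning degree-$d$ polynomials over $\mathbb F_2$ under any product distribution;*
2. *computing a query-free program for a bounded $\widehat f$ with $\mathbb E\|f-\widehat f\|_{U^{d+1}}\le\varepsilon$, where $U^{d+1}$ is the Gowers uniformity norm.*

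## 6 Conclusion

Membership queries make constant-degree PTFs agnostically learnable in quasi-polynomial time under every product distribution. The proof rests on two facts. Local reconstruction from anchors preserves correlations up to an additive error, and any compression that also controls a convex potential yields an agnostic learner.

The learner is improper, and its constants are far from practical. We do not obtain time $\mathrm{poly}(n,1/\varepsilon)$ for all $\varepsilon$, because the fan-outs of the local maps multiply. Whether this is possible for degree two and higher remains open.

## A Box Norm Analysis

**Proof of Lemma 1.** A function of at most $d$ coordinates ignores one of the $d+1$ blocks, say $b$. Its value at $x[u,z]$ then does not depend on $u_b$. So every $P$ of order $d$ satisfies
$$\sum_u(-1)^{|u|}P(x[u,z])=0.\tag{7}$$

*Part 1.* Let $g=\mathrm{sign}(P)$. Suppose $g(x[u,z])=(-1)^{|u|}$ for all $u$. Then every term of (7) is nonnegative and the terms with $|u|$ odd are positive, which is impossible. Hence, for all $x$ and $z$,
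$$\prod_u\big(1+(-1)^{|u|}g(x[u,z])\big)=0.$$
Multiply by $\prod_uF(x[u,z])$, expand, and take expectations:
$$\sum_{U\subseteq\{0,1\}^p}\pm\,\mathbb E\prod_{u\in U}(Fg)(x[u,z])\prod_{u\notin U}F(x[u,z])=0.$$
Put $\alpha=\|Fg\|_\pi$ and $\beta=\|F\|_\pi$. The term $U=\{0,1\}^p$ equals $\pm\alpha^N$. By (1), every other term has absolute value at most $\alpha^{|U|}\beta^{N-|U|}$. Therefore $\alpha^N\le(\alpha+\beta)^N-\alpha^N$, and
$$\alpha\le\frac{\beta}{2^{1/N}-1}\le\frac{N\beta}{\ln2}\le2^{p+1}\beta.$$

*Part 2.* A tree with root test $g$ and subtrees $G_\pm$ computes $G=\frac{1+g}2G_++\frac{1-g}2G_-$. Part 1 and induction on the depth give
$$\|FG\|_\pi\le(1+2^{p+1})^k\|F\|_\pi\le2^{(d+3)k}\|F\|_\pi.$$
The claim follows from $|\langle F,G\rangle|\le\|FG\|_\pi$.

*Part 3.* For $g=(-1)^P$, identity (7) gives $\prod_ug(x[u,z])=1$. So $|\langle F,g\rangle|\le\|Fg\|_\pi=\|F\|_\pi$. ∎

## B Iterated Skeleton Compression Analysis

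### B.1 Proof of Lemma 2

Let $W_t=D_t-\eta\phi(H_t)$, so that $|W_t|\le2$. Clipping does not increase the pointwise distance to $F$. Rounding moves a value by at most $\eta^4/2$ within $[-1,1]$, so it increases the squared distance by at most $2\eta^4$. Thus
$$\|H_{t+1}-F\|_2^2\le\|H_t-F\|_2^2-2\eta^2\langle F-H_t,W_t\rangle+6\eta^4.$$
Summing over $t$ and using $\|F\|_2\le1$,
$$\frac1T\sum_t\langle F-H_t,W_t\rangle\le\frac1{2\eta^2T}+3\eta^2\le4\eta^2.$$
By convexity, $-\langle F-H_t,\phi(H_t)\rangle\ge\Psi(H_t)-\Psi(F)$ and $\frac1T\sum_t\Psi(H_t)\ge\Psi(\bar H)$. This proves (4). Since $0\le\Psi\le1$ and $\eta\le1/2$, we get $A\le4\eta^2+\eta\le3\eta$. ∎

### B.2 Proof of Proposition 1

Take $\eta=\lceil4/\xi\rceil^{-N}$.

*Accuracy.* The function $R_t$ is determined by $z_1,\dots,z_{t-1}$. By (5),
$$\mathbb E\big[\langle F-H_t,D_t\rangle\mid z_1,\dots,z_{t-1}\big]=2\|R_t\|_\pi^N\ge0.$$
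So $\mathbb EA\ge0$, and (4) gives $\mathbb E\Psi(\bar H)\le\Psi(F)+4\eta\le\Psi(F)+\xi$. Next, $A\le3\eta$ gives $\frac1T\sum_t\mathbb E\|R_t\|_\pi^N\le3\eta/2$. By the triangle inequality and Jensen's inequality,
$$\mathbb E\|F-\bar H\|_\pi\le\frac2T\sum_t\mathbb E\|R_t\|_\pi\le2(3\eta/2)^{1/N}\le\xi.$$

*Locality.* For $v\in\{0,\dots,T\}^p$, let $x^v$ take block $b$ from $x$ if $v_b=0$, and from $z_{v_b}$ otherwise. If $u\ne0$, then $x^v[u,z_t]=x^{v'}$ for an index $v'\ne0$ determined by $v$, $u$ and $t$. Hence the array $(H_{t+1}(x^v))_v$ can be computed from $(H_t(x^v))_v$ and $(F(x^v))_{v\ne0}$.

It follows that $\bar H(x)$ is a fixed function of $(F(x^v))_{v\ne0}$, computable in $O(2^pT(T+1)^p)$ operations. For $v\ne0$, the map $x\mapsto x^v$ is a probe whose free set consists of at most $p-1$ blocks. Finally, $(T+1)^p=(1/\xi)^{2^{O(p)}}$. ∎

### B.3 Proof of Proposition 2

*Parameters.* An order-$d$ function on $V$ is a linear combination of at most $M$ Boolean features, namely the products of at most $d$ indicators $\mathbf 1\{v(b)=i\}$. Every threshold function of $M$ Boolean variables has a representation with integer weights of magnitude $2^{O(M\log M)}$ [24]. So $\mathcal K$ has size $2^{O(M^3)}$ and can be enumerated in that time. Set
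$$\eta=\frac1{\lceil6/\xi\rceil},\qquad s=\Big\lceil\frac{2\ln(2|\mathcal K|)}{\eta^4}\Big\rceil,\qquad w=\lceil\log_m(s/\eta)\rceil.$$
Since $\log_mM\le4d$, these choices give the stated bounds on width, fan-out and time.

The map $x\mapsto z^{v_i}$ is a probe whose free blocks are those where $v_i$ agrees with $v_0$. The zero map is used with probability at most $s\binom mwm^{-2w}\le sm^{-w}\le\eta$. Using it changes expected correlations by at most $\eta$ and cannot increase $\Psi$. We now analyze the map without this rule.

*Independence.* Let $x\sim\mu$. Because $\mu$ is a product measure, conditionally on $v_0,\dots,v_s$ the modified anchors are again independent with law $\mu$. Hence the modified anchors and the indices $v_0,\dots,v_s$ are mutually independent.

Fix $g\in\mathcal T_d$, and write $F'(v)=F(z^v)$ and $g'(v)=g(z^v)$. Then $g'\in\mathcal K$. The functions $F'$, $g'$ and $\bar H$ are determined by the modified anchors and $v_1,\dots,v_s$, so they are independent of $v_0$. Since $x=z^{v_0}$,
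$$\mathbb E\langle F-\Phi F,g\rangle=\mathbb E\langle F'-\bar H,g'\rangle,\qquad\mathbb E\Psi(\Phi F)-\Psi(F)=\mathbb E\big[\Psi(\bar H)-\Psi(F')\big].\tag{8}$$
On the right, inner products and $\Psi$ refer to the uniform measure on $V$.

*Accuracy.* Let
$$\Delta=\max_{K\in\mathcal K}\Big|\frac1s\sum_{i=1}^sF'(v_i)K(v_i)-\langle F',K\rangle\Big|.$$
Hoeffding's lemma and the sub-Gaussian maximal inequality give $\mathbb E\Delta\le\sqrt{2\ln(2|\mathcal K|)/s}\le\eta^2$. Both $g'$ and $-g'$ compete in (6), so
$$\langle F'-H_t,D_t\rangle\ge|\langle F'-H_t,g'\rangle|-2\Delta.$$
Apply Lemma 2 to $F'$. The last display gives $A\ge|\langle F'-\bar H,g'\rangle|-2\Delta$. Consequently,
$$\mathbb E|\langle F'-\bar H,g'\rangle|\le3\eta+2\eta^2\le4\eta,\qquad\mathbb E\big[\Psi(\bar H)-\Psi(F')\big]\le\frac{4\eta^2+2\eta^2}\eta=6\eta.$$
By (8) and the bound for the zero map, the grid map is $6\eta$-faithful, and $6\eta\le\xi$. ∎

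### B.4 Proof of Theorem 1

*Faithfulness.* Choose each $\Phi_t$ to be $(\zeta/L)$-faithful. Put $F_0=F$ and $F_t=\Phi_tF_{t-1}$. The function $F_{t-1}$ is bounded and independent of $\Phi_t$, so (2) applies conditionally on it. Summing over $t$ shows that $F\mapsto F_L$ is $\zeta$-faithful.

*Tabulation.* Let each $\Phi_t$ have fan-out at most $s$. Unrolling the composition expresses $F_L(x)$ through at most $s^L$ values $F(\tau^{(1)}\cdots\tau^{(L)}x)$, where $\tau^{(t)}$ is a probe of $\Phi_t$.

A composition of probes is a probe, and its free set is the intersection of their free sets. For every $t$, this intersection meets fewer than $w$ blocks of $\pi_t$. By the splitting property it has fewer than $\ell$ elements. So $s^Lq^\ell$ queries fill all the tables, and their locations do not depend on $F$. Evaluating $\widehat F$ then takes table lookups and $O(Ls^L)$ evaluations of the maps $\Gamma$.

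In both parts below, independent uniformly random partitions form a splitting family with probability at least $1/2$. The property can be checked in time $Ln^{O(\ell)}$, and we redraw until it holds. This takes at most two trials in expectation. The family is drawn once, and this preprocessing is the only step whose time we count in expectation.

*Part (a).* Take $\ell=w=p$ and $L=\lceil e^p(p+1)\ln n\rceil$. A random $\pi:[n]\to[p]$ is injective on a given $p$-set with probability $p!/p^p\ge e^{-p}$. The family therefore fails with probability at most $n^p\exp(-Le^{-p})\le1/n$.

Use Proposition 1 with $\xi=\zeta/(BL)$. Then
$$s^L=(BL/\zeta)^{2^{O(p)}L}=n^{2^{O(p)}\log(B\log n/\zeta)},$$
which gives the stated cost.

*Part (b).* Take $m=\lfloor(\log n)^{1/(10d)}\rfloor$ and $L=\lceil6\log n/\log m\rceil$. Use Proposition 2 with $\xi=\zeta/L$. For $n\ge n_0(d,a)$,
$$M^3\le8^d(\log n)^{9/10},\qquad1/\xi\le(\log n)^{a+1},\qquad w=O(da),\qquad ew\le\sqrt m.$$
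In particular, each local map has time at most $n$.

Set $\ell=2w$. A given $2w$-set meets fewer than $w$ blocks of a random partition with probability at most
$$\binom mw(w/m)^{2w}\le(ew/m)^w\le m^{-w/2}.$$
The family thus fails with probability at most $n^{2w}m^{-wL/2}\le n^{-w}$. Finally, $s^L\le m^{wL}\le n^{7w}$, so the cost is $(nq)^{O(w)}=(nq)^{O(da)}$. ∎

## C Mix and Compress Analysis

### C.1 Proof of Theorem 2

Let $g\in\mathcal G$ attain the maximum. Consider one repetition of Step 2, and write $\overline{\mathbb E}$ for expectation over the run and a uniform $j\in\{0,\dots,J-1\}$.

*Correlations.* Let $e_j=\mathbb E\langle f-h_j,g\rangle$. Faithfulness, applied conditionally on $h_j$, gives $e_{j+1}\le(1-\lambda)e_j+\zeta$. Sum over $j$ and use $e_0-e_J=\mathbb E\langle h_J,g\rangle\le1$:
$$\overline{\mathbb E}\langle f-h_j,g\rangle\le\frac1{\lambda J}+\frac\zeta\lambda=2\sigma.\tag{9}$$

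*Calibration.* By faithfulness, the smoothness of $\psi$, and $|f-h_j|\le2$,
$$\mathbb E\Psi(h_{j+1})\le\mathbb E\Psi(h_j)+\lambda\,\mathbb E\langle f-h_j,\phi(h_j)\rangle+\frac{2\lambda^2}\sigma+\zeta.$$
Since $\Psi(h_0)=0\le\Psi(h_J)$, summing gives
$$\overline{\mathbb E}\langle f-h_j,\phi(h_j)\rangle\ge-\frac{2\lambda}\sigma-\frac\zeta\lambda=-3\sigma.\tag{10}$$

*Prediction.* Because $g$ is bounded, $\langle h_j,\phi(h_j)\rangle\ge\|h_j\|_1-\sigma\ge\langle h_j,g\rangle-\sigma$. Combining this with (9) and (10),
$$\overline{\mathbb E}\langle f,\phi(h_j)\rangle\ge\langle f,g\rangle-6\sigma.$$
For every $t\in[-1,1]$, we have $|\mathbb E_\theta\,\mathrm{sign}(t-\theta)-t|\le\sigma$. So the recorded candidate $c$ satisfies $\mathbb E\langle f,c\rangle\ge\langle f,g\rangle-7\sigma$.

*Validation.* Put $b=\langle f,g\rangle-8\sigma\ge-2$. Since $\langle f,c\rangle\le1$,
$$b+\sigma\le\mathbb E\langle f,c\rangle\le b+3\,\mathbb P(\langle f,c\rangle\ge b).$$
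Each repetition thus reaches correlation $b$ with probability at least $\sigma/3$. At least one does so with probability at least $1-e^{-3}>0.95$. By Hoeffding's inequality, all the estimates in Step 3 are accurate to within $\sigma$ with probability at least $0.95$. On both events, the output has correlation at least $\langle f,g\rangle-10\sigma\ge\langle f,g\rangle-\varepsilon$.

*Running time.* There are $O(\varepsilon^{-4})$ calls to ISC. Each query made by ISC needs one query to $f$ and one evaluation of the stored program $h_j$. The total time is polynomial in $1/\varepsilon$ and the cost in Theorem 1. In part (b) we apply that theorem with $4a$ in place of $a$. No query location depends on a label. ∎

### C.2 Proof of Corollary 1

The first claim follows from Lemma 1(3) and Theorem 2(a).

For the second, let $\mu$ be uniform on $G=\mathbb F_2^n$. For subgroups $G_1,\dots,G_p$, define
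$$Q(G_1,\dots,G_p)=\mathbb E_{x\in G,\;y_b\in G_b}\prod_uF\Big(x+\sum_bu_by_b\Big).$$
Fix $y_1,\dots,y_{p-1}$, and let $F^*(x)$ be the product of the factors with $u_p=0$. The average over $x$ and $y_p$ equals the squared $L_2$ norm of the conditional expectation of $F^*$ given the cosets of $G_p$. Enlarging $G_p$ therefore cannot increase $Q$. By symmetry, the same holds for every argument.

The subgroups supported on the blocks of $\pi$ give $\|F\|_\pi^N$, while $Q(G,\dots,G)=\|F\|_{U^p}^N$. Hence $\|F\|_{U^p}\le\|F\|_\pi$ for every $\pi$. Run ISC as in Theorem 1(a) with $p=d+1$, $B=1$ and $\zeta=\sigma=\varepsilon$. By Proposition 1,
$$\mathbb E\|f-\widehat f\|_{U^p}\le\sum_{t=1}^L\mathbb E\|F_{t-1}-F_t\|_{\pi_t}\le\varepsilon.\qquad∎$$

## D Extension to Product Distributions on $\mathbb R^n$

We prove Theorem 3 by reduction to the finite setting. We treat trees of depth $k$. A single PTF is the case $k=1$.

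*Cells.* Let $\gamma=\varepsilon/(4nd2^k)$. For each coordinate, draw $\lceil2\gamma^{-2}\ln(40n)\rceil$ samples. Partition $\mathbb R$ into *cells*: the sampled values, as singletons, and the open intervals that they delimit. There are at most $q=\mathrm{poly}(nd2^k/\varepsilon)$ cells per coordinate.

By the Dvoretzky–Kiefer–Wolfowitz inequality, an empirical distribution function based on $r$ samples has uniform error above $\gamma/2$ with probability at most $2e^{-r\gamma^2/2}$. Open cells have empirical mass zero. So with probability at least $0.95$, every open cell has mass at most $\gamma$. We fix cells with this property.

Let $\kappa(x)$ be the vector of cells containing the coordinates of $x$. Its law $\bar\mu$ is a product distribution that we can sample. Define $\bar f(\omega)=\mathbb E[y\mid\kappa(x)=\omega]$. Every bounded $c$ on the cell space satisfies $\mathbb E[y\,c(\kappa(x))]=\langle\bar f,c\rangle$.

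*Approximating the class.* Let $x'$ be obtained from $x\sim\mu$ by resampling each coordinate within its cell. Consider one PTF, and pass from $x$ to $x'$ one coordinate at a time. At step $i$, the other coordinates are independent of $(x_i,x_i')$. Given them, the polynomial in coordinate $i$ is either zero or has at most $d$ roots. Its sign can change only if the common cell of $x_i$ and $x_i'$ is open and contains one of these roots. This has probability at most $d\gamma$. For a tree $g$ of depth $k$, a union bound gives
$$\mathbb P(g(x)\ne g(x'))\le nd2^k\gamma=\varepsilon/4.$$

Now choose an independent representative of each cell from its conditional law, arbitrarily for null cells. Let $\rho(\omega)$ be the vector of representatives of $\omega$. The pair $(x,\rho(\kappa(x)))$ has the law of $(x,x')$. So for some fixed choice of representatives, $\bar g=g\circ\rho$ satisfies
$$\langle\bar f,\bar g\rangle\ge\mathbb E[y\,g(x)]-\varepsilon/2.\tag{11}$$
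The function $\bar g$ is a tree of depth $k$ whose tests lie in $\mathcal T_d$ on the cell space.

*Simulating the oracle.* Let $\delta=\varepsilon/240$, $r_1=\lceil\delta^{-2}\rceil$ and $r_2=\lceil n^2qr_1/\delta^2\rceil$. To define $\widetilde f(\omega)$, draw $r_2$ fresh samples of each coordinate $i$, and keep the first $r_1$ that lie in $\omega_i$. If some coordinate yields too few, return $0$. Otherwise assemble $r_1$ points, query them, and return the average label. Answers are cached, so this simulates a fixed random bounded function.

For $\omega\sim\bar\mu$, some $\omega_i$ has mass below $\delta/(nq)$ with probability at most $\delta$. If none does, Markov's inequality for the waiting times shows that some coordinate yields too few samples with probability at most $\delta$. Conditionally on success, the labels are independent with mean $\bar f(\omega)$. Therefore
$$\mathbb E\|\widetilde f-\bar f\|_1\le2\delta+r_1^{-1/2}\le\varepsilon/80.$$
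By Markov's inequality, $\|\widetilde f-\bar f\|_1\le\varepsilon/4$ with probability at least $0.95$.

*Error bound.* Run MaC on $\widetilde f$ under $\bar\mu$, and return $c\circ\kappa$. With probability at least $0.8$, the two events above and the guarantee of Theorem 2 all hold. Then, for every $g$ in the class, (11) gives
$$\mathbb E[y\,c(\kappa(x))]\ge\langle\widetilde f,c\rangle-\frac\varepsilon4\ge\langle\widetilde f,\bar g\rangle-\frac{5\varepsilon}4\ge\langle\bar f,\bar g\rangle-\frac{3\varepsilon}2\ge\mathbb E[y\,g(x)]-2\varepsilon.$$
The error of a classifier is one half of one minus its correlation with $y$. So $c\circ\kappa$ has error at most $\mathrm{OPT}+\varepsilon$. All query locations are independent of the labels.

*Running time.* We stop the search for a splitting family after four trials. This lowers the success probability by at most $1/16$, so it remains above $2/3$, and it makes the time bounds hold in the worst case.

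Part (c) follows from Lemma 1(2) and Theorem 2(a), since the factor $q^{O(d)}$ is absorbed in the stated bound. Part (b) follows from Theorem 2(b) when $n$ is large in terms of $d$ and $a$, because then $q=n^{O(1)}$. For the remaining $n$, part (c) gives a bound that depends only on $d$ and $a$.

For part (a), use part (b) with $a=1$ if $\varepsilon\ge1/\log n$. Otherwise $\log(\log n/\varepsilon)\le2\log(1/\varepsilon)$, and part (c) with $k=1$ applies. ∎
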